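\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Cbiso}{\mathbb{C}_{\mathsf{BISO}}}
\newcommand{\Cperm}{\mathbb{C}_{\mathsf{Perm}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Spec}{\mathsf{Spec}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Xr}{X_{\mathsf{row}}}
\newcommand{\Xc}{X_{\mathsf{col}}}

\begin{document}

\begin{center}
{\bf\LARGE The $n^{-3/4}$ Barrier: Minimax Rates for\\[2pt] Permutation-based Models without Independence}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
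Two properties of the noise recur in the estimation of bivariate isotonic matrices with unknown row and column permutations: sums over fixed sets of entries concentrate, and the spectral norm is small under any fixed weighting of the entries. We determine, up to logarithmic factors, the minimax rate when only these properties are assumed. For an $n\times n$ matrix, either property alone yields the rate $n^{-1/2}$ in normalized squared Frobenius norm. Together they yield $n^{-3/4}$, which is the rate that Mao, Pananjady and Wainwright obtained for two-dimensional sorting under independent noise. The lower bound applies to all estimators and holds for binary observations, any three of which are independent. The matching estimator uses no sample splitting.
\end{abstract}

\section{Introduction}

Permutation-based models describe pairwise comparisons~\cite{Cha15,SBGW17} and crowd-labeling~\cite{SBW21} by a matrix of probabilities that becomes monotone once its rows and columns are suitably ordered. Given an independent noisy observation of each entry, such an $n\times n$ matrix can be estimated at the minimax rate $\widetilde\Theta(n^{-1})$~\cite{SBGW17}. The first efficient methods, singular value thresholding and the Borda count, both stopped at $\widetilde O(n^{-1/2})$~\cite{SBGW17,SBW19,CM19}. Mao, Pananjady and Wainwright~\cite{MPW18} reached $\widetilde O(n^{-3/4})$ by grouping the columns with one subsample and comparing partial row sums with a second, independent one.

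Their paper closes with a conjecture that partial sums cannot improve on $n^{-3/4}$, and with the problem of handling the dependence that arises when the sample cannot be split. These remarks suggest asking how much can be extracted from the inequalities on which such analyses rest. Their sorting step uses one such inequality, a deviation bound for the sum of the noise over a fixed set~\cite[Lemma~2]{MPW18}. Spectral methods use another, a bound on its operator norm. We take these two types of inequality as the definition of the noise model and compute the resulting minimax rates.

\paragraph{Related work.}
Under independent noise, Liu and Moitra~\cite{LM20} improved the efficient rate to $n^{-5/6+o(1)}$, and Pilliat, Carpentier and Verzelen~\cite{PCV24} to $\widetilde O(n^{-5/6})$. Both use many independent subsamples. See~\cite{GCV24} for level set estimation and~\cite{CV25} for a survey. The journal version~\cite{MPW20} of~\cite{MPW18} proves a lower bound of order $n^{-3/4}$, but in the max-row-norm and only for algorithms that compare rows two at a time. Our lower bounds are in the Frobenius norm, and they enlarge the class of noise distributions instead of restricting the algorithm.

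The closest antecedent of our construction is due to Pananjady et al.~\cite{PMMWC20}, who showed that noisy sorting has rate $n^{-1/2}$ when the comparison graph consists of two disjoint cliques. We hide many small disconnected designs of this kind in the noise. To do so we use products of random signs, a standard source of limited independence; see~\cite{AN08} for limited independence in random graphs. Our upper bound borrows from~\cite{MPW18} the use of partial sums over column blocks, and the idea of charging the variation of rows within a block to the distance between its extreme columns. Bounding a group of rows by its neighbors also appears in~\cite{LM20,PCV24}. We know of no earlier minimax rates for these models under the dependent noise considered here.

\paragraph{Our contributions.}
Call the noise \emph{sum-bounded} if its sum over each fixed set $S$ of entries is $\widetilde O(\sqrt{|S|})$ with high probability. Call it \emph{spectrally bounded} if its entrywise product with each fixed matrix in $[-1,1]^{n\times n}$ has operator norm $\widetilde O(\sqrt n)$ with high probability. Independent bounded noise has both properties.

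\paragraph{Main theorem (informal)}
{\it The minimax rate is $\widetilde\Theta(n^{-1/2})$ under sum-bounded noise, and also under spectrally bounded noise. Under noise with both properties, it is $\widetilde\Theta(n^{-3/4})$.}

\medskip
The exponents $1/2$ and $3/4$, which arose as guarantees for particular algorithms, are thus information-theoretic limits. The agreement extends to partial observations, where we recover the rate $(n/N)^{3/4}$ of~\cite{MPW18} for $N$ samples. We also show that the minimax rate for pairwise independent binary observations is $\Theta(n^{-1/2})$, with no logarithmic gap.

These results do not settle the conjecture of~\cite{MPW18} for independent noise. They show that a proof of any faster rate must use more about the noise than these two properties. Our estimators are not claimed to run in polynomial time.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:app} draws consequences for sampling, ranking and limited independence. The proofs are in Section~\ref{sec:proofs}.

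\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants, $\lesssim$ and $\asymp$ hide such constants, and a tilde hides powers of $\log n$. We assume that $n$ exceeds a universal constant. We write $F_x$ for row $x$ of a matrix $F$, and $A\circ W$ for the entrywise product. For $w\in\real^k$, let $\TV(w)=\sum_{y=0}^{k}|w_{y+1}-w_y|$, where $w_0=w_{k+1}=0$.

\section{Background and problem setup}\label{sec:setup}

\subsection{Matrix models}

Let $\Cbiso$ consist of the matrices in $[0,1]^{n\times n}$ whose rows and columns are nondecreasing. A \emph{candidate} is a triple $\theta=(F,\pi,\sigma)$, where $F\in\Cbiso$ and $\pi,\sigma$ are permutations of $[n]$. It represents the matrix $F(\pi,\sigma)$ with entries $F_{\pi(i),\sigma(j)}$. The set of all such matrices is $\Cperm$.

\subsection{Observation model}

We observe one matrix $Y=M^*+W$, where $M^*\in\Cperm$ and $\E W=0$. The law of $W$ is unknown and may depend on $M^*$. We consider two conditions on it.
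\begin{description}
\item[$\Sum(\zeta)$:] For each fixed $S\subset[n]^2$, with probability at least $1-n^{-6}$,
\begin{equation}\label{eq:sum}
\Big|\sum_{(i,j)\in S}W_{ij}\Big|\le\zeta\sqrt{|S|}+\zeta^2 .
\end{equation}
\item[$\Spec(\Lambda)$:] For each fixed \emph{mask} $A\in[-1,1]^{n\times n}$, with probability at least $1-n^{-6}$,
\begin{equation}\label{eq:spec}
\|A\circ W\|_{\op}\le\Lambda .
\end{equation}
\end{description}
The minimax risk is
\[
\Risk(\zeta,\Lambda)=\inf_{\Mhat}\ \sup\ \frac1{n^2}\E\|\Mhat-M^*\|_F^2,
\]
where the supremum is over $M^*\in\Cperm$ and all noise laws satisfying both conditions. Setting a parameter to $\infty$ removes the corresponding condition. Finite parameters are always assumed to satisfy
\begin{equation}\label{eq:range}
\zeta\ge C_0\log n\qquad\text{and}\qquad \zeta\sqrt n\le\Lambda\le n
\end{equation}
for a large constant $C_0$. In particular, $\zeta\le\sqrt n$ and $\zeta^2\le\Lambda$. Independent bounded noise satisfies both conditions with $\zeta=C_0\log n$ and $\Lambda=\zeta\sqrt n$.

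\section{Main results}\label{sec:main}

\subsection{Statistical limits of estimation}

\begin{theorem}\label{thm:lower}
We have
\[
\Risk(\zeta,\Lambda)\gtrsim\frac{\zeta\sqrt\Lambda}{n\sqrt{\log n}},\qquad
\Risk(\zeta,\infty)\gtrsim\frac{\zeta}{\sqrt{n\log n}},\qquad
\Risk(\infty,\Lambda)\gtrsim\frac{\Lambda}{n}.
\]
\end{theorem}

The theorem also limits arguments in the independent model. Suppose that an estimator with entries in $[0,1]$ has normalized squared error at most $\rho$ whenever the noise obeys a list of at most $n^5$ inequalities of the forms~\eqref{eq:sum} and~\eqref{eq:spec}. The list may depend arbitrarily on $M^*$. A union bound then gives $\rho\ge\Risk(\zeta,\Lambda)-1/n$.

The obstruction persists for binary data with a good deal of exact independence.

\begin{theorem}\label{thm:binary}
(a) For each $m\in[n]$ there is a family of laws of $Y\in\{0,1\}^{n\times n}$, with means $M^*\in\Cperm$, such that:
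\begin{enumerate}
\item[(i)] any three entries of $Y$ are independent, as are all entries of any one row or column;
\item[(ii)] $Y-M^*$ satisfies $\Sum(C\log n)$ and $\Spec(m+C\sqrt n)$;
\item[(iii)] every estimator has $n^{-2}\,\E\|\Mhat-M^*\|_F^2\gtrsim\sqrt m/n$ under some law in the family.
\end{enumerate}
(b) Over all laws of a binary matrix with mean in $\Cperm$ and pairwise independent entries, the minimax risk is of order $n^{-1/2}$. The same holds for $3$-wise independent entries.
\end{theorem}

Taking $m=\lceil\sqrt n\rceil$ in part (a) gives the lower bound $cn^{-3/4}$ with noise of spectral norm $O(\sqrt n)$.

\subsection{A matching estimator}\label{sec:estimator}

The estimator searches for a candidate whose residual obeys a short list of inequalities. The main task is to choose the masks in this list. They depend on $F$ but not on the data. Set
\[
\Delta=8\zeta\sqrt n,\qquad R=9\Lambda>\Delta,\qquad L=2\lfloor\log_2n\rfloor+5 .
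\]
Extend $F\in\Cbiso$ to a function $F(x,y)$ on $[1,n]^2$ by bilinear interpolation, and let $F_x=(F(x,y))_{y\in[n]}$. Fix an amplitude $h$ in $\mathcal H=\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$. For $u\ge0$ and $x\le x'$, define
\[
\psi(u)=\min(u/h,1)^2,\qquad
\ell(x,x')=\frac1{h^2}\sum_{y\in[n]}\min\big(F(x',y)-F(x,y),\,h\big)^3 .
\]
We call $\ell(x,x')$ the \emph{length} of $[x,x']$. It is continuous, increases with the interval, and is at most $\|F_{x'}-F_x\|_1$. Its cube root is subadditive by Minkowski's inequality.

A \emph{probe} is an interval $[a,b]\subset[1,n]$ together with a \emph{guard} $G\subset[n]$ that has the following property:
\begin{equation}\label{eq:guard}
x\in[n]\setminus G,\quad x'\in[n],\quad \|F_x-F_{x'}\|_1\le\Delta\quad\Longrightarrow\quad \bar x=\bar x',
\end{equation}
where $\bar x$ is the point of $[a,b]$ nearest to $x$. The \emph{score} of the probe is the nondecreasing function
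\[
\gamma(x)=\sum_{y\in[n]}\psi\big(F(b,y)-F(a,y)\big)\,\big(F(\bar x,y)-F(a,y)\big).
\]
Note that $\gamma(a)=0$ and $\gamma(b)\ge\ell(a,b)$.

\paragraph{Subroutine 1 (families of probes)}
\begin{itemize}
\item Step 1 (cells): Starting from $x_0=1$, let $x_{k+1}$ be the smallest point with $\ell(x_k,x_{k+1})=R$, for as long as one exists. Group the cells $[x_k,x_{k+1})$ into consecutive triples, and the triples into consecutive runs of $L$. The \emph{size} of a triple is the number of integers in it.

\item Step 2 (gates): In each complete run, select a triple such that some earlier triple and some later triple of the run both have at least half its size. The closure of its middle cell, guarded by the integers in the triple, is a \emph{gate}. The gates form one family.

\item Step 3 (windows): Let $r(x)=\|F_x\|_1$. For each integer $g$, let
\[
I_g=\{x\in[n]:g-1\le r(x)/\Delta<g+1\},\qquad G_g=\{x\in[n]:g-2\le r(x)/\Delta<g+2\}.
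\]
For $d\in\{1,2,4,\dots\}$ with $2d-1\le|I_g|$, the \emph{window} $(g,d)$ is the interval $[\min I_g+d-1,\ \max I_g-d+1]$ with guard $G_g$. Form one family for each $d$ and each residue of $g$ modulo $4$.
\end{itemize}

The selection in Step~2 is possible because three of any $L$ sizes are all zero or all lie in one interval $[2^j,2^{j+1})$. Gates satisfy~\eqref{eq:guard} because each is flanked by cells of length $R>\Delta$. Windows satisfy it because $\|F_x-F_{x'}\|_1=|r(x)-r(x')|$. Within each family, the guards are disjoint.

\paragraph{Subroutine 2 (weights and masks)}
\begin{itemize}
\item Step 1 (soft column blocks): Apply Subroutine~1 to $F^\top$. Number the resulting column gates $c=1,\dots,K$ from left to right, with guards $\overline G_c$. Let $\kappa_c$ be the score of gate $c$ divided by its maximum value, which is at least $R$. Put $\kappa_0\equiv1$, $\kappa_{K+1}\equiv0$ and $\phi_c=\kappa_c-\kappa_{c+1}$. The functions $\phi_0,\dots,\phi_K$ are nonnegative and sum to one.

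\item Step 2 (zones): Let $Z_c=[y_c^-,y_c^+]$ extend from the left end of the triple of gate $c$ to the right end of the triple of gate $c+1$, with $y_0^-=1$ and $y_K^+=n$.

\item Step 3 (weights): For a row probe $\alpha$ with interval $[a,b]$, put $o^\alpha_c=F(b,y_c^+)-F(a,y_c^-)$ and
\begin{equation}\label{eq:w}
w_\alpha=\sum_{c=0}^K\psi(o_c^\alpha)\,\phi_c=\psi(o_0^\alpha)+\sum_{c=1}^K\big(\psi(o_c^\alpha)-\psi(o_{c-1}^\alpha)\big)\kappa_c .
\end{equation}

\item Step 4 (masks): The mask of a family equals $\psi(o_c^\alpha)-\psi(o_{c-1}^\alpha)$ on $G_\alpha\times\overline G_c$, for each probe $\alpha$ of the family and each $c\in[K]$. It is zero elsewhere.
\end{itemize}

Let $\mathcal A(F)$ contain the masks of all families for all $h\in\mathcal H$, together with the transposes of the masks built in the same way from $F^\top$. Then $\mathcal A(F)\subset[-1,1]^{n\times n}$ and $|\mathcal A(F)|\lesssim\log^2n$.

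\paragraph{Estimator 1}
The \emph{sorted residual} $\Wt$ of a candidate is given by $\Wt_{\pi(i),\sigma(j)}=Y_{ij}-F_{\pi(i),\sigma(j)}$.
\begin{itemize}
\item The candidate passes the \emph{sum test} if $\Wt$ obeys~\eqref{eq:sum} whenever $S$ is a product of two intervals.
\item It passes the \emph{spectral test} if $\|A\circ\Wt\|_{\op}\le\Lambda$ for all $A\in\mathcal A(F)$.
\end{itemize}
Return $F(\pi,\sigma)$ for any candidate that passes both tests, or the zero matrix if there is none.\footnote{With ties broken in a fixed way, the tests are semialgebraic, so the choice can be made measurably.}

\medskip
The guarantee rests on a deterministic statement.

\begin{proposition}\label{prop:id}
Let two candidates represent $M$ and $M'$. If both pass the sum test, then $\|M-M'\|_F^2\lesssim\zeta n^{3/2}$. If both also pass the spectral test, then
\[
\|M-M'\|_F^2\lesssim n\zeta\sqrt\Lambda\,\log^{7/2}n .
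\]
\end{proposition}

The two candidates order the columns differently, so they have few partial sums in common. With soft blocks, the difference between their weighted row sums is a masked noise matrix applied to a vector of column displacements. Because gates have length $9\Lambda$, an error in the column order then causes an error at most $2/9$ as large in the row order, and conversely. This contraction takes the place of sample splitting.

\begin{theorem}\label{thm:upper}
We have
\[
\Risk(\zeta,\Lambda)\lesssim\frac{\zeta\sqrt\Lambda}{n}\log^{7/2}n,\qquad
\Risk(\zeta,\infty)\lesssim\frac{\zeta}{\sqrt n},\qquad
\Risk(\infty,\Lambda)\lesssim\frac\Lambda n .
\]
The first bound is attained by Estimator~1.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to logarithmic factors throughout the range~\eqref{eq:range}. At $\Lambda=\zeta\sqrt n$, the rate is $(\zeta^2/n)^{1/2}$ under either condition alone and $(\zeta^2/n)^{3/4}$ under both.

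\section{Applications}\label{sec:app}

\paragraph{Partial observations and sample splitting.}
In the Bernoulli model of~\cite{MPW18}, a Poisson number of entries, with mean $N\le n^2$, is sampled uniformly. The rescaled observation matrix has independent noise entries whose magnitudes and variances are $O(n^2/N)$. By the scalar and matrix Bernstein inequalities~\cite{Tro12}, both conditions hold with
\[
\zeta\asymp\frac{n\log n}{\sqrt N},\qquad\Lambda=\zeta\sqrt n,
\]
provided that $N\ge Cn\log^2n$. For these parameters, $\Risk(\zeta,\Lambda)=\widetilde\Theta((n/N)^{3/4})$.

The lower bound has a direct meaning for crowd-labeling. Within small groups, each worker and each question has one of two hidden types. If the types agree, the worker answers correctly exactly when her ability exceeds the difficulty of the question. Otherwise she guesses. The resulting matrix $P$ of success probabilities is random, with mean $M^*\in\Cperm$. Our proof of Theorem~\ref{thm:lower} reveals $P$ itself to the estimator, so it also applies to samples drawn from $P$. The combined noise satisfies both conditions after a change of constants.

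With a single group of size $n$, the risk is at least of order $\sqrt{n/N}$. Yet each of a bounded number of subsamples satisfies $\Sum(\zeta)$, which is the conclusion of~\cite[Lemma~2]{MPW18} up to a logarithmic factor. The independence between subsamples in that analysis therefore cannot simply be dropped.

\paragraph{Pairwise comparisons.}
A matrix $M$ with $M+M^\top=J$, where $J=\one\one^\top$, is strongly stochastically transitive if a common permutation makes its rows nondecreasing and its columns nonincreasing. Such matrices lie in $\Cperm$, so our upper bounds apply to them. Conversely, the map
\[
M\longmapsto\frac12\begin{pmatrix}J&J+M\\ J-M^\top&J\end{pmatrix}
\]
sends $\Cperm$ to strongly stochastically transitive matrices on $2n$ items. It multiplies distances by a constant and preserves the noise bounds of Lemma~\ref{lem:noise} below. Hence Theorem~\ref{thm:lower} holds for this class as well.

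\paragraph{Limited independence.}
Assume $\Sum(C\log n)$ and binary observations. By Theorem~\ref{thm:binary} with $m=n$, $3$-wise independence does not allow a rate faster than $n^{-1/2}$. However, $4$-wise independence does. For a mask $A$ and $B=A\circ W$, it gives $\E\|B\|_{\op}^4\le\E\,\mathsf{tr}\big((BB^\top)^2\big)\le2n^3$. With $\Lambda=n^{8/9}$, the true candidate therefore fails the spectral test with probability $\widetilde O(n^{-5/9})$. By Proposition~\ref{prop:id}, Estimator~1 has risk $\widetilde O(n^{-5/9})$.

\section{Proofs}\label{sec:proofs}

Given candidates $\theta=(F,\pi,\sigma)$ and $\theta'=(F',\pi',\sigma')$, we write $M,M'$ for their matrices and $W=Y-M$, $W'=Y-M'$ for their residuals. Thus $D:=M-M'=W'-W$. We repeatedly use the standard fact that sorting two vectors does not increase their $\ell_p$ distance.

\subsection{Some preliminary lemmas}

For $k\in[n]$, let $\Pi_k$ be the orthogonal projection that averages over consecutive intervals of $\lceil n/k\rceil$ coordinates, the last possibly shorter. Its rank is at most $k$.

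\begin{lemma}\label{lem:block}
Every $F\in\Cbiso$ satisfies $\|F-\Pi_kF\Pi_k\|_F^2\le8n^2/k$.
\end{lemma}
\begin{proof}
Each block contributes at most $\lceil n/k\rceil^2$ times the oscillation of $F$ on it. Along each of the fewer than $2k$ diagonals of blocks, these oscillations sum to at most one.
\end{proof}

Call $z\in\real^n$ \emph{regular} if $|\sum_{y\in I}z_y|\le\zeta\sqrt{|I|}+\zeta^2$ for every interval $I$. If a candidate passes the sum test, then the rows and columns of its sorted residual are regular.

\begin{lemma}\label{lem:line}
If $z$ is regular, then $|\langle z,w\rangle|\le\zeta\sqrt{\TV(w)\|w\|_1}+\zeta^2\,\TV(w)$ for all $w\in\real^n$.
\end{lemma}
\begin{proof}
Write $w=\int_0^\infty(\one\{w>u\}-\one\{w<-u\})\,du$. Suppose that the two level sets consist of $k(u)$ maximal intervals, of total size $s(u)$. Their contribution is at most $\zeta\sqrt{k(u)s(u)}+\zeta^2k(u)$. Since $\int k=\TV(w)/2$ and $\int s=\|w\|_1$, the claim follows from the Cauchy--Schwarz inequality.
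\end{proof}

\begin{lemma}\label{lem:score}
For $B\in\{F,F'\}$ and $p\in\{1,\infty\}$, the vector $(\|B_{\pi(i)}-B_{\pi'(i)}\|_1)_{i\in[n]}$ has $\ell_p$ norm at most $2\|D\one\|_p$. If both candidates pass the sum test, then each of its entries is at most $\Delta$. The same holds for columns.
\end{lemma}
\begin{proof}
Let $r,r'$ be the nondecreasing vectors of row sums of $F,F'$. We have $(D\one)_i=r(\pi(i))-r'(\pi'(i))$, so sorting gives $\|r-r'\|_p\le\|D\one\|_p$. By monotonicity,
\[
\|F_{\pi(i)}-F_{\pi'(i)}\|_1=|r(\pi(i))-r(\pi'(i))|\le|(D\one)_i|+|(r-r')(\pi'(i))|,
\]
and similarly for $F'$. The sum tests give $\|D\one\|_\infty\le2(\zeta\sqrt n+\zeta^2)\le\Delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

Fix $m\in[n]$, and assign index $i$ to the group $b(i)=\lceil i/m\rceil$. For $x,y\in\real^n$ and $s,t\in\{\pm1\}^n$, define
\[
\chi_{ij}=\begin{cases}\sgn(x_i-y_j)&\text{if }b(i)=b(j),\\ \sgn(b(i)-b(j))&\text{otherwise,}\end{cases}
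\qquad M_{ij}=\frac12+\frac{\chi_{ij}}4,\qquad
W_{ij}=\frac{\chi_{ij}s_it_j}{4}\one\{b(i)=b(j)\},
\]
with $\sgn(0)=1$. Let $P=M+W\in[0,1]^{n\times n}$. Order the rows by $(b(i),x_i)$ lexicographically, and the columns in reverse by $(b(j),y_j)$. This shows that $M\in\Cperm$.

\begin{lemma}\label{lem:noise}
Fix $x,y$, and let the coordinates of $s$ and $t$ be independent. Suppose that one of these two vectors is uniform, and that the coordinates of the other have means in $[-\beta,\beta]$. Then $\E W=0$, and $\|A\circ W\|_{\op}\le m/4$ for every mask $A$. For each fixed $S$, with probability at least $1-n^{-7}$,
\[
\Big|\sum_{(i,j)\in S}W_{ij}\Big|\lesssim\big(\beta\sqrt{m\log n}+\log n\big)\sqrt{|S|}.
\]
\end{lemma}
\begin{proof}
By symmetry, let $t$ be uniform. Then $\E W=0$. The matrix $A\circ W$ is block diagonal, with blocks of side at most $m$ and entries of magnitude at most $1/4$. This gives the spectral bound.

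Let $S_j=\{i:(i,j)\in S,\ b(i)=b(j)\}$ and $v_j=\sum_{i\in S_j}\chi_{ij}s_i$. Since $|S_j|\le m$, Hoeffding's inequality shows that, with probability at least $1-n^{-8}$,
\[
|v_j|\le\big(\beta\sqrt m+C\sqrt{\log n}\big)\sqrt{|S_j|}\qquad\text{for all }j.
\]
The sum of interest is $\frac14\sum_jt_jv_j$. Given $s$, it is $O(\|v\|_2\sqrt{\log n})$ with probability at least $1-n^{-8}$, again by Hoeffding's inequality.
\end{proof}

We now construct two explanations of the same matrix $P$. Let $\beta\in(0,1]$. Let $s,t$ be uniform, let $\xi,\eta\in\real^n$ have coordinates with density $\frac12e^{-|u|}$, and take all these variables to be independent. Put
\[
(x^0,y^0)=(\xi+\beta s,\ \eta),\qquad(x^1,y^1)=(\xi,\ \eta-\beta t).
\]
For $\omega\in\{0,1\}$, let $M^\omega,W^\omega,P^\omega$ be built from $(x^\omega,y^\omega,s,t)$.

\emph{The observations coincide.} Consider $i,j$ in the same group. If $s_i\ne t_j$, then $P^0_{ij}=P^1_{ij}=1/2$. If $s_i=t_j$, then $x_i^0-y_j^0=x_i^1-y_j^1$. The remaining entries are deterministic. Hence $P^0=P^1$.

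\emph{The means differ.} For $i,j$ in the same group, the event
\[
\mathcal E_{ij}=\{s_i\ne t_j,\ |\xi_i-\eta_j|<\beta\}
\]
has probability at least $c\beta$. On it, $\chi^0_{ij}=s_i$ and $\chi^1_{ij}=t_j$, so $|M^0_{ij}-M^1_{ij}|=1/2$. There are at least $nm/2$ such pairs $(i,j)$.

\emph{The noise is admissible.} Given $(x^0,y^0)$, all signs are independent and $t$ is uniform. The conditional odds of $s_i=1$ are $\exp(|x_i^0+\beta|-|x_i^0-\beta|)\in[e^{-2\beta},e^{2\beta}]$. Thus $\tau_i:=\E[s_i\mid x_i^0]$ satisfies $|\tau_i|\le\tanh\beta\le\beta$. So Lemma~\ref{lem:noise} applies to the conditional law of $W^0$ given $(x^0,y^0)$, and these variables determine $M^0$. The same holds for $\omega=1$, with $s$ and $t$ exchanged.

Take $Y=P^0=P^1$. The largest risk of an estimator over these conditional laws is at least
\[
\frac1{2n^2}\sum_{\omega}\E\|\Mhat(Y)-M^\omega\|_F^2\ \ge\ \frac1{4n^2}\E\|M^0-M^1\|_F^2\ \gtrsim\ \frac{m\beta}{n}.
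\]
For the first bound of the theorem, choose $m=\lfloor\Lambda\rfloor$ and $\beta=c\zeta/\sqrt{m\log n}$ with $c$ small. Then $\beta\le1$ because $\zeta^2\le\Lambda$, and Lemma~\ref{lem:noise} gives both noise conditions. The second bound is the case $\Lambda=n$. For the third, choose $m=\lfloor\Lambda\rfloor$ and $\beta=1$. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}

\subsubsection{Proof of part (a)}

The family is indexed by $(x,y)$. Draw $s,t$ uniformly, and then draw the $Y_{ij}$ as conditionally independent Bernoulli variables with means $P_{ij}$. The mean of $Y$ is $M$.

View entries as edges between rows and columns. If a nonempty set $S$ of entries contains no cycle, then some row or column meets it exactly once. The corresponding sign occurs only once in the product below, so
\[
\E\prod_{(i,j)\in S}(Y_{ij}-M_{ij})=\E\prod_{(i,j)\in S}W_{ij}=0 .
\]
The same holds for every nonempty subset of $S$, so the binary variables indexed by $S$ are independent. This proves (i).

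For (ii), apply Lemma~\ref{lem:noise} to $P-M$ with $\beta=0$. Given $P$, the matrix $Y-P$ has independent centered entries in $[-1,1]$. Its sums are controlled by Hoeffding's inequality. Any matrix with such entries, including $A\circ(Y-P)$, has operator norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$~\cite[Theorem~4.4.5]{Ver18}.

For (iii), set $\beta=m^{-1/2}$ and use the following prior, independently in each group. Draw $\omega\in\{0,1\}$ uniformly, and draw $(x,y)$ from the law of $(x^\omega,y^\omega)$. The data outside a diagonal block are independent of the parameters and data in that block. It therefore suffices to treat one full block and a randomized estimator.

In the present model the signs are uniform given $(x,y)$. So, given $\omega$, the law of $(x,y,s,t)$ has a density $\rho_\omega$ with respect to the law of $(x^\omega,y^\omega,s,t)$ in Section~\ref{sec:lowerproof}. Here
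\[
1/\rho_0=\prod_{l=1}^m(1+s_l\tau_l),
\]
and $1/\rho_1$ is the analogous product over columns. Work on the probability space of Section~\ref{sec:lowerproof}, drawing a single $Y$ from $P^0=P^1$. The factors of each product are independent, are at most $2$, and have means at most $1+\beta^2$. Conditioning on $\mathcal E_{ij}$ affects only one of them. Thus $\E[1/\rho_\omega\mid\mathcal E_{ij}]\le2e$, and Jensen's inequality gives
\[
\E[\min(\rho_0,\rho_1)\mid\mathcal E_{ij}]\ge\big(\E[1/\rho_0+1/\rho_1\mid\mathcal E_{ij}]\big)^{-1}\ge\frac1{4e}.
\]
The Bayes risk of entry $(i,j)$ is therefore
\[
\frac12\sum_\omega\E\big[\rho_\omega(\Mhat_{ij}-M^\omega_{ij})^2\big]\ge\frac1{16}\E\big[\min(\rho_0,\rho_1)\one_{\mathcal E_{ij}}\big]\gtrsim m^{-1/2}.
\]
Summing over the at least $nm/2$ entries of full blocks proves (iii).

\subsubsection{Proof of part (b)}

The lower bounds follow from part (a) with $m=n$. For the upper bound, let $\Pi=\Pi_k$ with $k=\lceil\sqrt n\rceil$. Let the estimate $\theta'$ minimize
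\[
\Psi=\|\Pi\Wt\|_F^2+\|\Wt\Pi\|_F^2+\|\Wt\one\|_1+\|\Wt^\top\one\|_1
\]
over all candidates. Let $\theta$ be a true candidate, with value $\Psi^*$. Since the noise entries are uncorrelated, $\E\Psi^*\lesssim n^{3/2}$.

Let $\mathcal P$ average over the blocks of $\Pi$, taking the rows in the order $\pi$ and the columns in the order $\sigma'$. The first term of $\Psi$ gives $\|\mathcal PW\|_F^2\le\Psi^*$, and the second gives $\|\mathcal PW'\|_F^2\le\Psi^*$. Hence $\|\mathcal PD\|_F^2\le4\Psi^*$. By Lemma~\ref{lem:score} with $p=1$ and Lemma~\ref{lem:block},
\[
\|M-\mathcal PM\|_F^2\le2\|F(\pi,\sigma)-F(\pi,\sigma')\|_F^2+2\|F-\Pi F\Pi\|_F^2\lesssim\Psi^*+n^{3/2}.
\]
The same bound holds for $M'$, by comparison with $F'(\pi,\sigma')$. Therefore $\E\|D\|_F^2\lesssim n^{3/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:id}}

Throughout this proof, both candidates pass the sum test.

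\subsubsection{Reduction to the permutations}

We first show that
\begin{equation}\label{eq:reduce}
\|D\|_F^2\lesssim n\zeta\sqrt\Delta+\|F(\pi,\sigma)-F(\pi,\sigma')\|_F^2+\|F'(\pi,\sigma')-F'(\pi',\sigma')\|_F^2 .
\end{equation}

Let $B\in\{F,F'\}$. Decompose a level set $\{B>u\}$ into maximal dyadic squares, each intersected with $[n]^2$. The parent of such a square, if it has one, meets both the level set and its complement. By monotonicity, each diagonal of squares of a given side contains at most one square that meets both. So the decomposition has $O(n/2^j)$ squares of side $2^j$. Applying the sum test and integrating over $u\in[0,1]$ gives
\[
|\langle W,B(\pi,\sigma)\rangle|\lesssim\sum_{j\le\lceil\log_2 n\rceil}\frac n{2^j}(\zeta2^j+\zeta^2)\lesssim n\zeta\log n+n\zeta^2\lesssim n\zeta\sqrt\Delta .
\]
Each column of $B(\pi,\sigma')-B(\pi,\sigma)$, read in the order $\pi$, has $\TV$ at most $4$. By Lemma~\ref{lem:score}, its $\ell_1$ norm is at most $\Delta$. Lemma~\ref{lem:line} now yields $|\langle W,B(\pi,\sigma')\rangle|\lesssim n\zeta\sqrt\Delta$. Starting from $B(\pi',\sigma')$ and using rows gives the same bound for $W'$.

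Hence $T=F(\pi,\sigma')-F'(\pi,\sigma')$ satisfies $|\langle D,T\rangle|\lesssim n\zeta\sqrt\Delta$. Since $\|D\|_F^2\le2\langle D,T\rangle+\|D-T\|_F^2$, we obtain~\eqref{eq:reduce}.

By Lemma~\ref{lem:score} and $\zeta^2\le\Delta$, each term in~\eqref{eq:reduce} is at most $n\Delta$. This proves the first claim of the proposition. For the second, we show that if $\theta$ passes the spectral test, then
\begin{equation}\label{eq:goal}
\sum_{i=1}^n\|F_{\pi(i)}-F_{\pi'(i)}\|_2^2\lesssim n\zeta\sqrt\Lambda\,L^{7/2}.
\end{equation}
Transposing, or exchanging the two candidates, then bounds the last two terms of~\eqref{eq:reduce}. All probes below are built from $F$, and $h$ is fixed until the last step.

\subsubsection{The noise in a weighted sum}

We record three properties of the zones.
\begin{itemize}
\item[(Z1)] Each point lies in at most two zones, and $\phi_c$ vanishes outside $Z_c$.
\item[(Z2)] Each zone has length at most $(6L)^3R$, where length is computed from $F^\top$.
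\item[(Z3)] If $\phi_c(\sigma'(j))>0$, then $\sigma(j)\in Z_c$.
\end{itemize}
The first is immediate from the construction. The second holds because a zone is covered by at most $6L$ intervals of length at most $R$. For the third, use~\eqref{eq:guard} and Lemma~\ref{lem:score}. If $\sigma(j)<y_c^-$, then $\kappa_c(\sigma'(j))=0$. If $\sigma(j)>y_c^+$, then $\kappa_{c+1}(\sigma'(j))=1$. In both cases $\phi_c(\sigma'(j))=0$.

Let $|Z_c|$ be the number of integers in $Z_c$, and define
\[
V_\alpha=\frac1{h^2}\sum_{c=0}^K|Z_c|\min(o_c^\alpha,h)^3 .
\]
Put $d_\alpha=|G_\alpha|/2$ if $\alpha$ is a gate, and $d_\alpha=d$ if $\alpha$ is the window $(g,d)$.

\begin{lemma}\label{lem:cost}
(a) If $z$ is regular, then $|\langle z,w_\alpha\rangle|\le8(\zeta\sqrt{V_\alpha}+\zeta^2)/h$.

(b) In each family, $\sum_\alpha d_\alpha\le n$ and $\sum_\alpha d_\alpha V_\alpha\lesssim nL^3\Lambda$.
\end{lemma}

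\begin{proof}
(a) We have $w_\alpha=\int_0^h(2u/h^2)\,w^u\,du$, where $w^u=\sum_c\one\{o_c^\alpha>u\}\phi_c$. Let $k(u)$ be the $\TV$ of the sequence $(\one\{o^\alpha_c>u\})_c$. Each of $\kappa_1,\dots,\kappa_K$ increases from $0$ to $1$, so summation by parts as in~\eqref{eq:w} gives $\TV(w^u)\le k(u)$. The sequence $o^\alpha$ is a difference of two monotone sequences in $[0,1]$, so $\int k=\TV(o^\alpha)\le4$. By (Z1),
\[
\int_0^hu^2\|w^u\|_1\,du\le\sum_c|Z_c|\frac{\min(o_c^\alpha,h)^3}{3}=\frac{h^2V_\alpha}3 .
\]
Apply Lemma~\ref{lem:line} to each $w^u$, and use the Cauchy--Schwarz inequality in $u$.

(b) Each probe has sets $U_\alpha^-\subset[1,a]$ and $U_\alpha^+\subset[b,n]$ of at least $d_\alpha$ integers each. For a gate, take the integers in the earlier and later triples of Step~2. For a window, take the first $d$ and the last $d$ elements of $I_g$. Within a family the sets $U_\alpha^-$ are disjoint, and so are the sets $U_\alpha^+$. Hence $\sum_\alpha d_\alpha\le n$. Moreover, $\ell(x^-,x^+)\le(3L)^3R$ for all $x^\pm\in U_\alpha^\pm$.

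Let $v_c(x)=F(x,y_c^+)-F(x,y_c^-)$ and $H(x)=h^{-2}\sum_c|Z_c|\min(v_c(x),h)^3$. Summing first over $x$, and using (Z1) and (Z2), gives
\[
\sum_{x\in[n]}H(x)\le2n(6L)^3R .
\]
For each integer $y\in Z_c$, monotonicity gives
\[
o_c^\alpha\le\big(F(x^+,y)-F(x^-,y)\big)+v_c(x^+)+v_c(x^-).
\]
Truncate at $h$, cube, and sum over $y$ and $c$. This yields $V_\alpha\le9\big(2\ell(x^-,x^+)+H(x^+)+H(x^-)\big)$. If $d_\alpha>0$, choose $x^\pm$ to minimize $H$ on $U_\alpha^\pm$. Then
\[
d_\alpha V_\alpha\lesssim d_\alpha L^3R+\sum_{x\in U_\alpha^-}H(x)+\sum_{x\in U_\alpha^+}H(x),
\]
and summing over $\alpha$ completes the proof.
\end{proof}

\subsubsection{The contraction}

Fix a family of row probes. If $\pi(i)\in G_\alpha$, define
\[
\delta_i=\gamma_\alpha(\pi'(i))-\gamma_\alpha(\pi(i)),\qquad\mu_i=32(\zeta\sqrt{V_\alpha}+\zeta^2)/h .
\]
Set $\delta_i=\mu_i=0$ for all other rows. Let $\Xr$ be the value of $\|\delta\|_2$ for the family of row gates. Define $\Xc$ in the same way from the column gates and $\sigma,\sigma'$.

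\begin{lemma}\label{lem:contract}
For each family, there is a vector $e$ with $\|e\|_2\le\frac29\Xc$ such that $|\delta_i|\le\mu_i+|e_i|$ for all $i$.
\end{lemma}

\begin{proof}
Fix a probe $\alpha$ of the family, with interval $[a,b]$, and drop the index $\alpha$. For $i\in\pi^{-1}(G)$, let
\[
u_i=\sum_jw(\sigma'(j))M_{ij},\qquad u_i'=\sum_jw(\sigma'(j))M'_{ij}.
\]

\emph{Step 1: the weighted sums are close.} Since $M-M'=W'-W$,
\[
u_i-u_i'=\sum_jw(\sigma'(j))W'_{ij}-\sum_jw(\sigma(j))W_{ij}-f_i,\qquad
f_i:=\sum_j\big(w(\sigma'(j))-w(\sigma(j))\big)W_{ij}.
\]
The first two sums pair $w$ with rows of the two sorted residuals. Lemma~\ref{lem:cost}(a) therefore gives $|u_i-u_i'|\le\mu_i/2+|f_i|$.

Let $\varepsilon_j=\kappa_c(\sigma'(j))-\kappa_c(\sigma(j))$ if $\sigma(j)\in\overline G_c$, and let $\varepsilon_j=0$ if $\sigma(j)$ lies in no such guard. Then $\|\varepsilon\|_2\le\Xc/R$. By~\eqref{eq:guard} and Lemma~\ref{lem:score}, we have $\kappa_c(\sigma'(j))=\kappa_c(\sigma(j))$ whenever $\sigma(j)\notin\overline G_c$. So~\eqref{eq:w} gives
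\[
f_i=\sum_jA_{\pi(i),\sigma(j)}W_{ij}\,\varepsilon_j ,
\]
where $A$ is the mask of the family. The vector $\varepsilon$ is the same for every probe. Collecting the $f_i$ over the whole family and using the spectral test, we obtain
\begin{equation}\label{eq:flux}
\|f\|_2\le\Lambda\Xc/R=\Xc/9 .
\end{equation}

\emph{Step 2: the score is a Lipschitz function of $u$.} For $y\in Z_c$ we have $o_c\ge F(b,y)-F(a,y)$. Hence (Z3) gives
\[
w(\sigma'(j))\ge\psi\big(F(b,\sigma(j))-F(a,\sigma(j))\big).
\]
It follows that $0\le\gamma(\pi(i))-\gamma(\pi(l))\le u_i-u_l$ whenever $\pi(i)\ge\pi(l)$. By linear interpolation, there is a nondecreasing $1$-Lipschitz function $\Phi$ on $\real$ with $\gamma(\pi(i))=\Phi(u_i)$. Put $p_i=\Phi(u_i)$ and $q_i=\Phi(u_i')$, so that $|p_i-q_i|\le\mu_i/2+|f_i|$.

\emph{Step 3: sorting.} Let $\mathcal S$ rearrange a vector indexed by $\pi^{-1}(G)$ so that it is nondecreasing along $\pi'$. Since $w\ge0$, the vector $u'$ is already sorted, and hence $\mathcal Sq=q$.

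The vectors $(\gamma(\pi(i)))_{i\in[n]}$ and $(\gamma(\pi'(i)))_{i\in[n]}$ are rearrangements of each other. They agree outside $\pi^{-1}(G)$, by~\eqref{eq:guard} and Lemma~\ref{lem:score}. Therefore $(\mathcal Sp)_i=\gamma(\pi'(i))$.

Choose $\tilde p$ with $|\tilde p_i-q_i|\le\mu_i/2$ and $|\tilde p_i-p_i|\le|f_i|$. On $\pi^{-1}(G)$, where $\mu_i$ is constant, we have
\[
\delta=\mathcal Sp-p=\big[(\mathcal S\tilde p-\mathcal Sq)+(q-\tilde p)\big]+\big[(\mathcal Sp-\mathcal S\tilde p)+(\tilde p-p)\big].
\]
The first bracket has $\ell_\infty$ norm at most $\mu_i$. Let $e$ be the second bracket. Its $\ell_2$ norm is at most twice that of $f$ on $\pi^{-1}(G)$. The guards are disjoint, so summing squares over the probes and using~\eqref{eq:flux} proves the lemma.
\end{proof}

For the family of gates, Lemma~\ref{lem:cost}(b) and $\zeta^2\le\Lambda$ give $\|\mu\|_2\lesssim\zeta\sqrt{nL^3\Lambda}/h$. Lemma~\ref{lem:contract} then gives
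\[
\Xr\le C\zeta\sqrt{nL^3\Lambda}/h+\tfrac29\Xc .
\]
The same inequality holds with rows and columns exchanged. Consequently,
\begin{equation}\label{eq:X}
\max(\Xr,\Xc)\lesssim\zeta\sqrt{nL^3\Lambda}/h .
\end{equation}

\subsubsection{From scores to squared error}

By Lemma~\ref{lem:score}, the two ranks $\pi(i),\pi'(i)$ of any row lie in a common set $I_g$. Choose such a $g$, and assign row $i$ to the window $(g,d)$ with the largest $d$ that contains both ranks. This assignment does not depend on $h$.

At most $8d$ rows are assigned to $(g,d)$. Indeed, if the window $(g,2d)$ exists, then one of the two ranks is among the $4d-2$ elements of $I_g$ outside it. If it does not exist, then $|I_g|\le4d-2$.

Fix $h$ and a family of windows, and sum over the rows assigned to that family. Lemma~\ref{lem:contract}, the Cauchy--Schwarz inequality, Lemma~\ref{lem:cost}(b) and~\eqref{eq:X} give
\begin{equation}\label{eq:l1}
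\sum_{i\text{ assigned}}h|\delta_i|\lesssim\sum_\alpha d_\alpha\big(\zeta\sqrt{V_\alpha}+\zeta^2\big)+h\sqrt n\,\Xc\lesssim n\zeta\sqrt{L^3\Lambda}.
\end{equation}

Now fix a row $i$. Write $\delta_i^{(h)}$ for its value of $\delta_i$ at amplitude $h$ in its assigned window, and let $\nu_y=|F_{\pi(i),y}-F_{\pi'(i),y}|$. Both ranks lie in the window, so
\[
h|\delta_i^{(h)}|\ge h\sum_y\psi(\nu_y)\nu_y\ge\frac12\sum_{y:\,h/2<\nu_y\le h}\nu_y^2 .
\]
The intervals $(h/2,h]$, $h\in\mathcal H$, cover $[1/n,1]$. Hence
\[
\|F_{\pi(i)}-F_{\pi'(i)}\|_2^2\le\frac1n+2\sum_{h\in\mathcal H}h|\delta_i^{(h)}| .
\]
There are $O(L)$ amplitudes and $O(L)$ families of windows. Summing~\eqref{eq:l1} over them proves~\eqref{eq:goal}, and with it the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a candidate that represents $M^*$. Its tests involve at most $n^4$ sets and $O(\log^2n)$ masks, none of which depends on the data. So it passes both tests with probability at least $1-2n^{-2}$. The normalized loss never exceeds one, and Proposition~\ref{prop:id} gives the first bound. Using only the sum test gives the second.

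For the third bound, we use the low-rank approximation argument familiar from~\cite{Cha15,SBGW17}. Let $\Mhat$ minimize $\|Y-M\|_{\op}$ over $M\in\Cperm$. With probability at least $1-n^{-6}$, the difference $D=M^*-\Mhat$ satisfies $\|D\|_{\op}\le2\Lambda$. By Lemma~\ref{lem:block}, $D$ is within squared Frobenius distance $32n^2/k$ of a matrix of rank at most $2k$. Separating its $2k$ largest singular values from the others gives
\[
\|D\|_F^2\le8k\Lambda^2+32n^2/k .
\]
Taking $k=\lceil n/\Lambda\rceil$ completes the proof. \qed

\section{Discussion}

Concentration of sums and control of the spectral norm each lead to the rate $n^{-1/2}$, and together they lead to $n^{-3/4}$. Three questions remain open.
\begin{itemize}
\item Can the rate $\zeta\sqrt\Lambda/n$ be attained in polynomial time under these conditions? Lemma~\ref{lem:contract} suggests alternating between rows and columns, but the masks would then depend on the data.
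\item Are the masks needed? Theorem~\ref{thm:lower} holds a fortiori if~\eqref{eq:spec} is assumed only for $W$ itself. Our upper bound uses it for $O(\log^2n)$ masks.
\item What is the minimax rate under $k$-wise independence for $k\ge4$?
\end{itemize}

The construction also indicates what further information can help. Its noise has operator norm of order $m$ on diagonal blocks of side $m$, whereas independent noise would have norm of order $\sqrt m$ there. Spectral bounds that scale with the size of a submatrix therefore exclude it. Such bounds, together with independent subsamples, are among the tools behind the faster rates of~\cite{LM20,PCV24}.

\end{document}
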